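# Robust $k$-means without Cluster Separation: the Optimal Universal Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust $k$-means is known to break down under two outliers on a suitable dataset, and its positive guarantees assume cluster structure. We show that no such structure is needed if the penalty parameter is chosen to make the $k$-th center as useful as possible. Consider $n$ points in $\mathbb R^p$ whose largest and smallest distances have ratio at most $D$, and put $\nu=n/(k\log(D/n^{1/p}))$. With this tuning and any unbiased proximal map, breakdown requires at least order $1+\nu/p$ arbitrary outliers on every such dataset. One explicit map raises this to $1+\sqrt\nu+\nu/p$. The latter bound is optimal up to an absolute constant, simultaneously in $n,k,p$ and $D$, among all procedures that minimize a monotone function of the ordered residuals. In particular, two outliers defeat all these procedures only when $D$ is exponential in $n/k$.

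## 1 Introduction

Let $k\ge2$, and let $X$ be a dataset of $n$ points in $\mathbb R^p$. Robust $k$-means gives every observation a penalized error term and solves

$$
\min_{c_1,\dots,c_k\in\mathbb R^p}\ \sum_{x\in X}\min_{1\le l\le k}\ \min_{o\in\mathbb R^p}\Big\{\tfrac12\|x-c_l-o\|^2+f_\lambda(\|o\|)\Big\}.\tag{RKM}
$$

When the proximal map of $f_\lambda$ is *unbiased*, as for hard thresholding, the cost of a single observation is bounded. Nevertheless, Georgogiannis [9, Theorem 1] showed that, for a prescribed number of inliers, two replacements in a suitable dataset send a center to infinity. That theorem leaves open whether another choice of $\lambda$, or another loss, would do better, and how extreme the dataset must then be. We answer both questions up to constant factors.

**Robustness:** For one center and a bounded loss, the breakdown point was computed by Huber [12]; see also [15]. For several centers it depends on the data [7]. Known lower bounds assume separated clusters [1, 6, 9], or assume that $k$ clusters fit sufficiently better than fewer [2, 3, 11]. Closest to our work are Brécheteau, Fischer and Levrard [2], who bound the breakdown point of trimmed clustering by a "discernability factor" of the unknown distribution.

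The comparison of $k$ with $k-1$ centers, which we also use, is taken from these works and goes back to Pollard [13]. Our contribution is to prove that this comparison is favorable at *some* scale for every dataset of moderate spread, and that the resulting bound cannot be improved. The main statement is Theorem 1.

**Recovery and consistency:** The tuned procedure still recovers balanced, well-separated clusters (Section 3.3). On random samples, its breakdown point stays bounded away from zero for every distribution with at least $k$ support points (Section 4).

## 2 Preliminaries and notation

All proofs not given in the text are in the appendix. Datasets are multisets, balls are closed, and logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. A subscript $\phi$ allows dependence on the loss.

As for the usual penalties, we take $f_\lambda(o)=\lambda^2f(o/\lambda)$, where $f\ge0$ is even and lower semi-continuous, with $f(0)=0$. Its Moreau envelope is

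$$\phi(t)=\min_o\{\tfrac12(t-o)^2+f(o)\},$$

and its proximal map $P(t)$ is the set of minimizers. Following [9], $P$ is a shrinkage rule, $0\le P(t)\le t$ for $t\ge0$, and is unbiased, $P(t)=t$ for large $|t|$. We rescale so that the latter holds for $|t|>1$, and exclude the identity map.

The function $t^2/2-\phi(t)=\sup_o\{to-o^2/2-f(o)\}$ is convex, with derivative $P(t)$ wherever it is differentiable. Hence $\phi$ is locally Lipschitz, $\phi(0)=0$, and at points of differentiability in $(0,\infty)$,

$$
0\le\phi'(t)\le t,\qquad t-\phi'(t)\ \text{is non-decreasing}.\tag{1}
$$

Moreover, $\phi$ equals a constant $\delta\in(0,\frac12]$ on $[1,\infty)$.

We call the map *non-degenerate* if $\phi(t)\ge\kappa t^2$ on $[0,1]$ for some $\kappa>0$. This covers Tukey's map and every map that vanishes near zero, including hard thresholding. We also use one degenerate example, the *dead-zone map* for sample size $n$:

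$$
a=e^{-1/(16n)},\qquad f(o)=\tfrac12(1-a)^2\mathbb 1_{\{|o|>a\}},\qquad
\phi(t)=\tfrac12\min\{(|t|-a)_+^2,(1-a)^2\}.\tag{2}
$$

Put $\rho=\phi/\delta$. For a tuple $\mathcal C$ of centers, let $d(x,\mathcal C)$ be the distance from $x$ to the nearest one, and define

$$
R_\lambda(\mathcal C;Z)=\sum_{x\in Z}\rho\big(d(x,\mathcal C)/\lambda\big),\qquad
N_r(\mathcal C;Z)=|\{x\in Z:d(x,\mathcal C)\le r\}|.
$$

The objective of (RKM) is $\delta\lambda^2R_\lambda$ [9, Corollary 1]. The two quantities are related by

$$
R_\lambda(\mathcal C;Z)=\int_0^\infty\big(|Z|-N_r(\mathcal C;Z)\big)\,d\rho(r/\lambda).\tag{3}
$$

Let $R_{\lambda,j}(Z)$ be the minimum of $R_\lambda(\cdot\,;Z)$ over $j$-tuples. It is attained in the convex hull of $Z$. The *gain* of the $k$-th center and the *maximal gain* are

$$
\Delta_\lambda(Z)=R_{\lambda,k-1}(Z)-R_{\lambda,k}(Z),\qquad G(Z)=\max_{\lambda>0}\Delta_\lambda(Z).
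$$

The maximum exists because $\Delta_\lambda(Z)$ is continuous, non-negative, and tends to zero as $\lambda\to\infty$, while for small $\lambda$ it equals the $k$-th largest multiplicity in $Z$. In particular, $G(Z)\ge1$ if $Z$ contains $k$ distinct points.

**Definition 1** (tuning). *A tuning rule is any function that selects $\lambda>0$ from the observed dataset $Z$. Gain-tuned (RKM) selects a maximizer $\hat\lambda$ of $\Delta_\lambda(Z)$ and outputs the global minimizers of $R_{\hat\lambda}(\cdot\,;Z)$.*

This rule sees only the contaminated data. It is related to the practice of comparing cost curves for successive values of $k$ [2, 8].

## 3 On the breakdown point of tuned robust $k$-means

A *procedure* $T$ assigns to each dataset a nonempty set of $k$-tuples. An *$m$-modification* of $X$ replaces $m$ observations by arbitrary points. The *spread* of a set of distinct points is its diameter divided by its smallest pairwise distance.

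**Definition 2** (breakdown). *Let $m(T,X)$ be the least $m\ge1$ for which the centers output by $T$ on the $m$-modifications of $X$ form an unbounded set. The universal breakdown point at spread $D$ is*

$$
\beta_D(T)=\min\{m(T,X)/n:\ X\subset\mathbb R^p,\ |X|=n,\ \operatorname{spread}(X)\le D\}.
$$

This is the notion of [6, 9], with the spread as an additional parameter. The modifications are unrestricted.

### 3.1 The role of the gain

For a fixed parameter, the gain determines the breakdown point exactly.

**Proposition 1.** *If $T$ is (RKM) with a fixed $\lambda$, then*

$$
m(T,X)=\min\{m\ge1:\ \Delta_\lambda(Y)\le m\text{ for some }Y\subset X\text{ with }|Y|=n-m\}.
$$

Thus one outlier suffices when $\operatorname{diam}X<\lambda\sqrt{2\delta/n}$. In particular, the one-outlier guarantee in [9, Proposition 2], stated for a prescribed number of inliers, does not carry over to fixed $\lambda$. When $\lambda$ depends on the data, $G$ takes the place of $\Delta_\lambda$.

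**Proposition 2.**

1. *For every unbiased map, gain-tuned (RKM) satisfies $m(T,X)\ge G(X)/3$.*
2. *Let the map be non-degenerate, let $G(Y)<m$, and let $Z$ consist of $Y$ and $m$ copies of a point $y$. If $\|y\|$ is large enough, then for every $\lambda>0$, every minimizer of $R_\lambda(\cdot\,;Z)$ has a center of norm greater than $\|y\|/2$.*

The next result shows that $G$ can be small only if the data are distributed thinly over many scales. Let $Q(r)$ be the largest number of points of $X$ that $k-1$ balls of radius $r$ can cover.

**Proposition 3.** *Let $X$ have $n$ points, at least $k$ of them distinct, and write $G=G(X)$. For every unbiased map and all $0<r<r'$,*

$$
Q(r')-Q(r)\lesssim_\phi k\,p\,G\,\big(1+\log(r'/r)\big).\tag{4}
$$

*For the dead-zone map,*

$$
Q(r')-Q(r)\lesssim k\min\{p,G\}\,G\,\big(1+\log(r'/r)\big).\tag{5}
$$

### 3.2 The optimal universal breakdown point

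An upper bound needs some restriction on the procedure, since a constant output never breaks down. Say that $\mathcal C'$ *dominates* $\mathcal C$ on $Z$ if $N_r(\mathcal C';Z)\ge N_r(\mathcal C;Z)$ for all $r\ge0$, with strict inequality for some $r$. Equivalently, none of the ordered residuals increases and at least one decreases.

**Definition 3.** *A procedure is monotone if, whenever it outputs $\mathcal C$, it also outputs every $k$-tuple that dominates $\mathcal C$.*

The set of minimizers of any non-decreasing function of the ordered residuals defines a monotone procedure, even if the function is chosen after seeing the data. Examples are (RKM) with any map and any tuning rule, $k$-medians, trimmed $k$-means [4] with any choice of trimming level, and clustering by M-scales [10]. A procedure that never outputs a dominated tuple is also monotone.

**Theorem 1** (optimal universal breakdown point). *Let $n\ge k\ge2$, $p\ge1$ and $D\ge e^{10}n^{1/p}$, and put*

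$$
\nu=\frac{n}{k\log(D/n^{1/p})}.
$$

*(a) For every unbiased map, gain-tuned (RKM) satisfies $n\beta_D\gtrsim_\phi1+\nu/p$.*

*(b) For the dead-zone map, gain-tuned (RKM) satisfies $n\beta_D\gtrsim1+\sqrt\nu+\nu/p$.*

*(c) There is a set $X\subset\mathbb R^p$ of $n$ points and spread at most $D$ such that*

$$m(T,X)\lesssim1+\sqrt\nu+\nu/p$$

*for every monotone procedure $T$. On the same set, $m(T,X)\lesssim_\phi1+\nu/p$ for (RKM) with any non-degenerate map and any tuning rule.*

*Consequently,*

$$
\max_{T\ \mathrm{monotone}}\beta_D(T)\ \asymp\ \frac1n+\frac1{\sqrt{nk\log(D/n^{1/p})}}+\frac1{k\log(D^p/n)}.
$$

By volume comparison, any $n$ distinct points have spread at least $n^{1/p}/3$. The theorem therefore covers all possible spreads, up to a constant factor. The procedures in (a) and (b) do not know $D$.

For example, on any set of distinct points with $B$-bit integer coordinates, gain-tuned hard thresholding has breakdown point $\gtrsim 1/(kp(B+\log p))$, independently of $n$. At the other extreme, we obtain the two-outlier theorem for all monotone procedures at once, together with the spread it requires.

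**Corollary 1.** *For $n\ge k\ge2$, there is a dataset of spread at most $18k^{1/p}3^{\lceil n/(k-1)\rceil}$ on which two outliers break down every monotone procedure. Conversely, once $n/k$ exceeds an absolute constant, every set of $n$ distinct points with this property has spread at least $n^{1/p}e^{cn/k}$, where $c>0$ is absolute.*

### 3.3 Recovery for well-clustered data

Gain tuning also finds a suitable scale when clusters are present.

**Proposition 4.** *For every non-degenerate map there is $\varepsilon>0$ with the following property. Let $Z$ consist of $k$ groups, with sizes in $[s,3s/2]$, and at most $\varepsilon s$ arbitrary points. Suppose that group $l$ lies within distance $r$ of $b_l$, where*

$$v=\min_{l\ne l'}\|b_l-b_{l'}\|>0,\qquad r\le\varepsilon v/\sqrt k.$$

*Then every output of gain-tuned (RKM) has exactly one center within $v/4$ of each $b_l$, and nearest-center assignment recovers the groups.*

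These hypotheses are stronger than those of [9, Theorem 2], which builds on [1]. In exchange, the user need not place $\lambda$ in an interval determined by the unknown clusters.

## 4 On the consistency of gain tuning

For a probability measure $\mu$, put $R_\lambda(\mathcal C;\mu)=\int\rho(d(x,\mathcal C)/\lambda)\,\mu(dx)$. Define $\Delta_\lambda(\mu)$ and $G(\mu)$ as before, using infima and suprema.

**Theorem 2.** *Fix an unbiased map. Let $X^n$ be an i.i.d. sample from a measure $\mu$ with at least $k$ support points, and let $(\hat\lambda,\hat{\mathcal C})$ be produced by gain-tuned (RKM), denoted $T$. Almost surely,*

$$
\Delta_{\hat\lambda}(\mu)\to G(\mu),\qquad
R_{\hat\lambda}(\hat{\mathcal C};\mu)-\inf_{\mathcal C}R_{\hat\lambda}(\mathcal C;\mu)\to0,\qquad
\liminf_n\frac{m(T,X^n)}n\ge\frac{G(\mu)}3>0.
$$

For trimmed clustering, a positive limiting breakdown point is proved in [2, Corollary 16], under a moment condition and a positive gain at the chosen trimming level.

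## 5 Comparison with trimmed $k$-means

In [9], (RKM) and trimmed $k$-means are found to have the same universal breakdown point. Gain tuning separates them, already at polynomial spread. To see this, we make the configuration of [6, 9] quantitative.

Suppose trimmed $k$-means retains $r$ points, where $k+1\le r\le n$. On a line, take the core $\{1,\dots,r-k\}$ and $n-r+k$ isolated points $2H,3H,\dots$, with $H=3n^2$. The spread is at most $3n^3$. Replace two isolated points by copies of a distant point $y$.

Retaining the core, both copies and $k-2$ isolated points costs at most $n^3$. Any $r$ unmodified points include $k+1$ at mutual distance at least $H$, so they cost at least $H^2/4>n^3$. Every minimizer therefore has a center within $n^{3/2}$ of $y$.

Hence, at spread $3n^3$, trimmed $k$-means has universal breakdown point at most $2/n$ for each such $r$. By Theorem 1(a), that of gain-tuned hard thresholding is $\gtrsim1/(kp\log n)$.

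## 6 Conclusions

Among monotone procedures, the best universal breakdown point is determined, up to constants, by the sample size, the number of centers, the dimension and the spread. Gain-tuned (RKM) attains it without any separation assumption. As in [9], the results concern global minimizers. We do not give an efficient algorithm, and we have not optimized the constants.

## A Appendix

### A.1 Proof of Proposition 1

Let $Z$ consist of $Y$ and $m$ further points, and suppose $\Delta_\lambda(Y)>m$. If $\mathcal C$ has a center farther than $\lambda$ from $Y$, then

$$
R_\lambda(\mathcal C;Z)\ge R_{\lambda,k-1}(Y)>R_{\lambda,k}(Y)+m\ge R_{\lambda,k}(Z).
$$

So all optimal centers lie within $\lambda$ of $X$.

Suppose instead that $\Delta_\lambda(Y)\le m$. Add $m$ copies of a point $y$ farther than $2\lambda$ from $Y$. A tuple with no center within $\lambda$ of $y$ costs at least $R_{\lambda,k}(Y)+m\ge R_{\lambda,k-1}(Y)$. Any other tuple has a center that is useless for $Y$, so it too costs at least $R_{\lambda,k-1}(Y)$. Thus $y$, together with an optimal $(k-1)$-tuple for $Y$, is optimal. Let $\|y\|\to\infty$. ∎

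### A.2 Proof of Proposition 2

Say that a center *owns* the points that lie within $\hat\lambda$ of it and are strictly closer to it than to the other centers. Deleting a center from an optimal tuple increases $R_{\hat\lambda}$ by at least $G(Z)$. Only the points it owns contribute, each by at most one. Therefore

$$
\text{every center output by gain-tuned (RKM) owns at least }G(Z)\text{ points}.\tag{6}
$$

*Part 1.* Let $3m<G(X)$, and let $Z$ be an $m$-modification with unmodified part $Y$. Both $R_{\lambda,j}(X)$ and $R_{\lambda,j}(Z)$ lie in $[R_{\lambda,j}(Y),R_{\lambda,j}(Y)+m]$. Hence $G(Z)\ge G(X)-2m>m$. By (6), every output center is within $\hat\lambda$ of $X$.

Placing one center at a point of $X$ and using $\phi(t)\le t^2/2$ gives

$$
G(X)-2m\le\Delta_{\hat\lambda}(Z)\le R_{\hat\lambda,1}(Z)\le m+\frac{n(\operatorname{diam}X)^2}{2\delta\hat\lambda^2}.
$$

Thus $\hat\lambda\le\operatorname{diam}X\,\sqrt{n/(2\delta(G(X)-3m))}$, whatever the modification.

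*Part 2.* Let $Y$ lie in the ball of radius $M$ about the origin. Suppose that all centers of some minimizer have norm at most $\|y\|/2$. Then

$$
R_{\lambda,k}(Y)+m\rho\big(\|y\|/(2\lambda)\big)\le R_{\lambda,k}(Z)\le R_{\lambda,k-1}(Y),
$$

so $m\rho(\|y\|/(2\lambda))\le\Delta_\lambda(Y)$. For $\lambda\le\|y\|/2$, this contradicts $G(Y)<m$. For $\lambda>\|y\|/2$, it gives

$$
\frac{m\kappa\|y\|^2}{4\delta\lambda^2}\le\Delta_\lambda(Y)\le\frac{|Y|M^2}{2\delta\lambda^2}.
$$

This fails for large $\|y\|$, uniformly in $\lambda$. ∎

### A.3 Proof of Proposition 3

We need a standard fact about random directions.

**Lemma 1.** *If $y_1,\dots,y_h$ lie in a subspace of dimension $q\ge1$, some unit vector $u$ satisfies $\langle y_i,u\rangle\ge\|y_i\|/(2\sqrt q)$ for at least $h/11$ indices.*

*Proof.* Take $u$ uniform on the unit sphere of the subspace. For a unit vector $\theta$ in it, $\xi=\langle\theta,u\rangle^2$ has $\mathbb E\xi=1/q$ and $\mathbb E\xi^2=3/(q(q+2))$. The Paley–Zygmund inequality gives $\mathbb P(\xi\ge1/(4q))\ge3/16$. By symmetry, each index qualifies with probability at least $3/32>1/11$. ∎

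Fix $\lambda$ and an optimal $(k-1)$-tuple $\mathcal C$ at this scale. Adding one center lowers the cost by at most $G$. Thus, for every $z\in\mathbb R^p$,

$$
\sum_{x\in X}\Big(\rho\big(d(x,\mathcal C)/\lambda\big)-\rho\big(\|x-z\|/\lambda\big)\Big)_+\le G.\tag{7}
$$

*Proof of (4).* Choose $t_*\in(0,1)$ with $\phi'(t_*)=2\sigma>0$. By (1), $2\sigma\le t_*$, and $\phi'\ge\sigma$ almost everywhere on $[t_*-\sigma,t_*]$. Put $\alpha=t_*-\sigma/2$ and $\alpha'=t_*-\sigma/4$. For now, measure distances in units of $\lambda$.

For $c\in\mathcal C$, let $S$ be the set of points with $d(x,\mathcal C)=\|x-c\|\in(\alpha,t_*]$. Apply Lemma 1 to the vectors $x-c$, with $q=p$, and set $z=c+\sigma u/(2\sqrt p)$. For at least $|S|/11$ points, writing $t=\|x-c\|\ge\sigma$,

$$
\|x-z\|^2\le t^2-\frac{\sigma t}{2p}+\frac{\sigma^2}{4p}\le t^2-\frac{\sigma t}{4p}\le\Big(t-\frac{\sigma}{8p}\Big)^2.
$$

Each of these contributes at least $\sigma^2/(8p\delta)$ to (7). Hence $|S|\le88p\delta G/\sigma^2$.

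Next, for any $z$, a point with $d(x,\mathcal C)>t_*$ and $\|x-z\|\le\alpha'$ contributes at least $\sigma^2/(4\delta)$. There are at most $4\delta G/\sigma^2$ such points.

Split the points covered by any $k-1$ balls of radius $\alpha'$ according to whether $d(x,\mathcal C)$ is at most $\alpha$, lies in $(\alpha,t_*]$, or exceeds $t_*$. In the original units, we obtain

$$
Q(\alpha'\lambda)\le Q(\alpha\lambda)+92kp\delta G/\sigma^2\qquad\text{for all }\lambda>0.
$$

Iterating $\lceil\log(r'/r)/\log(\alpha'/\alpha)\rceil$ times proves (4).

*Proof of (5).* Put $h=\lfloor11G\rfloor+1\le12G$, $q=\min\{p,h,n\}$ and $s=\lambda e^{1/(16q)}$. Suppose that a ball of radius $s$, with center $c$, contains $h$ points with $d(x,\mathcal C)>\lambda$. Then $h\le n$, and the $h$ vectors $x-c$ lie in a subspace of dimension $q$.

Take $u$ from Lemma 1 and set $z=c+su/(2\sqrt q)$. For at least $h/11$ of the points, writing $t=\|x-c\|\le s$,

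$$
\|x-z\|^2\le t^2-\frac{ts}{2q}+\frac{s^2}{4q}\le s^2\Big(1-\frac1{4q}\Big)\le\lambda^2e^{-1/(8q)}\le a^2\lambda^2.
$$

The second inequality follows by convexity in $t\in[0,s]$. By (2), each such point contributes one to (7), contradicting $h/11>G$.

So every ball of radius $s$ contains at most $11G$ points with $d(x,\mathcal C)>\lambda$. Therefore

$$
Q(\lambda e^{1/(16q)})\le Q(\lambda)+11kG\qquad\text{for all }\lambda>0.
$$

Iterate $\lceil16q\log(r'/r)\rceil$ times and use $q\le12\min\{p,G\}$. ∎

### A.4 Proof of Theorem 1(a) and (b)

Write $L=\log(D/n^{1/p})\ge10$. If $n<2k$, then $\nu<1$, and both claims follow from $m(T,X)\ge1$. Assume $n\ge2k$. Since $G$ is scale invariant, we may take $X$ to have minimum distance one and diameter at most $D$.

Let $t=(n/(2(k-1)))^{1/p}\ge1$ and $r=t/6$. If $t<3$, a ball of radius $r$ contains at most one point of $X$. Otherwise, by volume comparison, it contains at most $(2r+1)^p\le t^p$ points. In both cases $Q(r)\le n/2$.

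Let $s=(k-1)^{1/p}$ and $r'=4D/s$. If $s\le4$, one ball of radius $r'$ covers $X$. Otherwise, a maximal $r'$-separated subset of $X$ has at most $(1+s/2)^p\le k-1$ points. In both cases $Q(r')=n$.

Since $r'/r\le48e^L$, we have $1+\log(r'/r)\le2L$. Inequality (4) gives $G\gtrsim_\phi\nu/p$. Inequality (5) gives $G\min\{p,G\}\gtrsim\nu$, and hence $G\gtrsim\max\{\nu/p,\sqrt\nu\}$. Proposition 2(1) and $G\ge1$ complete the proof. ∎

### A.5 A block on which extra centers are of little use

For a finite set $B\subset\mathbb R^p$, define

$$
E_r(v)=|\{x\in B:\|x-v\|\le r<\|x\|\}|.
$$

This counts the points that a center at $v$ covers and a center at the origin misses.

**Lemma 2.** *For every integer $b\ge1$ and real $w\ge1$, there is a set $B$ of $b$ points, with mutual distances at least one and norms at most $(4w)^{1/p}e^{2b/w}$, such that*

$$
E_r(v)\lesssim\sqrt w+w/p,\tag{8}
$$

$$
\sum_{x\in B}\big(\phi(\|x\|/\lambda)-\phi(\|x-v\|/\lambda)\big)_+\lesssim1+w/p,\tag{9}
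$$

*for all $v\in\mathbb R^p$, $r\ge0$, $\lambda>0$ and all unbiased maps.*

*Proof.* **Step 1: sampling.** Put $r_j=(4w)^{1/p}e^{j/w}$. For $0\le j<2b$, draw $x_j$ independently and uniformly from the annulus $\{r_j\le\|x\|<r_{j+1}\}$. The directions $\theta_j=x_j/\|x_j\|$ are independent and uniform.

The annuli are disjoint, and each has at least $4w(e^{p/w}-1)\ge4$ times the volume of the unit ball. So, given $x_i$, the expected number of other points within distance one of $x_i$ is at most $1/4$.

Consider the dyadic intervals of indices $[iJ,(i+1)J)\cap[0,2b)$, where $J\ge1$ is a power of two with $w/p\le J\le2w$. Each index lies in at most $2p$ of them. Call such an interval *good* if, for all its subsets $H$ and all unit vectors $u$,

$$
\sum_{j\in H}\langle\theta_j,u\rangle^2\le96\big(1+\sqrt{|H|J}/p\big).
$$

We bound the failure probability by the usual net argument [14, Chapter 4]. The sphere has a $1/2$-net of at most $5^p$ points, and the supremum of the left side is at most four times its maximum on the net. The even moments of $\sqrt p\,\langle\theta_j,u\rangle$ are at most those of a standard Gaussian, so $\mathbb E\exp(p\langle\theta_j,u\rangle^2/4)\le\sqrt2$. Also, $\binom Jh\le(eJ/h)^h\le e^{2\sqrt{hJ}}$. By Markov's inequality, an interval fails to be good with probability at most

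$$
\sum_{h=1}^J5^p\,e^{2\sqrt{hJ}}\,2^{h/2}\,e^{-6p-6\sqrt{hJ}}\le e^{-4p}\sum_{h\ge1}e^{-3h}\le\frac1{8p}.
$$

Delete every point that has another point within distance one, or whose index lies in an interval that is not good. Each point is deleted with probability at most $1/2$. For some outcome, at least $b$ points survive. Let $B$ consist of $b$ of them.

**Step 2: radial windows.** Let $\max\{1/p,1/w\}\le t\le1$, and suppose the norms of the points of $H\subset B$ lie in an interval $[s,se^t]$. Their indices lie among at most $wt+2\le3wt$ consecutive integers. Choose a power of two $J\in[wt,2wt)$. The indices of $H$ meet at most four dyadic intervals of length $J$, all of them good. Thus, for every unit vector $u$,

$$
|H|\le3wt,\qquad\sum_{x\in H}\frac{\langle x,u\rangle^2}{\|x\|^2}\lesssim1+\frac{\sqrt{|H|wt}}p.\tag{10}
$$

If every summand is at least $t/2$, solving for $|H|$ gives

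$$
|H|\lesssim(1+w/p^2)/t.\tag{11}
$$

**Step 3: proof of (8).** The cases $r=0$ and $v=0$ are trivial. Otherwise, put $u=v/\|v\|$. A point counted by $E_r(v)$ is within $r$ of the line $\mathbb Ru$, so

$$
\langle x,u\rangle^2/\|x\|^2\ge1-r^2/\|x\|^2.\tag{12}
$$

Let $t_0=\max\{w^{-1/2},1/p\}$. The counted points fall into three ranges.

* Those of norm at most $re^{t_0}$ number at most $3wt_0$, by (10).
* For $t=2^it_0\le1$, $i\ge0$, consider those with norm in $(re^t,re^{2t}]$. The right side of (12) is at least $1-e^{-2t}\ge t/2$, so (11) applies. Summing over $i$ gives $\lesssim(1+w/p^2)/t_0$ points. The first two ranges cover all norms up to $er$.
* Those of norm greater than $er$ have norms differing by at most $2r$, and hence by a factor less than $e$. By (12) and (11) with $t=1$, their number is $\lesssim1+w/p^2$.

Each bound is $\lesssim\sqrt w+w/p$.

**Step 4: proof of (9).** The preceding estimates are scale invariant, so take $\lambda=1$. A point of norm greater than $e$ contributes only if $\|x-v\|<1$, and then by at most $1/2$. By the third range above, these points contribute $\lesssim1+w/p^2$ in total.

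For the other points, (1) gives

$$
\big(\phi(\|x\|)-\phi(\|x-v\|)\big)_+\le\tfrac12\big(\|x\|^2-\|x-v\|^2\big)_+\le\tfrac12\langle x,u\rangle^2.
$$

By (10) with $t=1$, the points with norm in $(e^{-i},e^{1-i}]$ contribute $\lesssim e^{-2i}(1+w/p)$. Sum over $i\ge0$. ∎

### A.6 An exchange argument

Let $B=\{x_1,\dots,x_b\}$ have mutual distances at least one and norms at most $M$, where $M\ge1$. Choose $o_1,\dots,o_{k-1}$ at mutual distance at least $8M$ in a ball of radius $8M(k-1)^{1/p}$. Such points exist, by volume comparison applied to a maximal separated set.

For $N\le(k-1)b$, let $X_N$ consist of the first $N$ points of the list

$$
o_1+x_1,\ \dots,\ o_{k-1}+x_1,\quad o_1+x_2,\ \dots,\ o_{k-1}+x_2,\quad\dots
$$

These sets are nested and have spread at most $18M(k-1)^{1/p}$.

**Lemma 3.** *For every $k$-tuple $\mathcal C$, there are a $(k-1)$-tuple $\mathcal C'$ and vectors $v,v'$ such that $\mathcal C'$ covers $X_N$ at radius $3M$ and, for all $r\ge0$,*

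$$
N_r(\mathcal C;X_N)\le N_r(\mathcal C';X_N)+E_r(v)+E_r(v').\tag{13}
$$

*Proof.* Assume $N\ge1$, and put $s=\lceil N/(k-1)\rceil-1$. Then $X_N=\bigcup_j(o_j+B_j)$, where each $B_j$ is either $B^-=\{x_1,\dots,x_s\}$ or $B^-\cup\{x_{s+1}\}$.

Attach each center $c$ to a nearest $o_j$, and put its offset $c-o_j$ in a list $V_j$. At a radius $r<3M$, a center can cover points only in the block to which it is attached. For such $r$,

$$N_r(\mathcal C;X_N)=\sum_jN_r(V_j;B_j),$$

where an empty list covers nothing. We change the lists in three steps, none depending on $r$.

1. Replace each offset of norm greater than $2M$ by zero. It moves closer to every point of $B$, so the sum does not decrease.
2. There are $k$ offsets and $k-1$ lists, so some list has two entries $v,v'$. Replace them by a single zero. The sum decreases by at most $E_r(v)+E_r(v')$.
3. In each nonempty list, keep one offset nearest to $x_{s+1}$. Move the others to the empty lists, one to each. The numbers match, since there are now $k-1$ offsets. In its original list, a moved offset $z$ was not needed to cover $x_{s+1}$, so its removal loses at most $N_r(z;B^-)$ points. It covers at least that many in its new block. Again the sum does not decrease.

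Each list now holds one offset $z_j$, of norm at most $2M$. The tuple $\mathcal C'=(o_j+z_j)_j$ satisfies (13) for $r<3M$, and covers all of $X_N$ for $r\ge3M$. ∎

**Lemma 4.** *Let $m\ge1$ be an integer with $m\ge2\sup_{r,v}E_r(v)$. Every monotone procedure $T$ satisfies $m(T,X_n)\le\min\{m,n\}$.*

*Proof.* Put $m'=\min\{m,n\}$ and $Y=X_{n-m'}$. Let $Z$ consist of $Y$ and $m'$ copies of $y$. Suppose $T$ outputs $\mathcal C$ on $Z$, with $d(y,\mathcal C)>3M$. Take $\mathcal C'$ from Lemma 3, or arbitrarily if $Y$ is empty, and set $\mathcal C''=(\mathcal C',y)$.

For $r\le3M$,

$$
N_r(\mathcal C'';Z)\ge N_r(\mathcal C';Y)+m'\ge N_r(\mathcal C;Y)=N_r(\mathcal C;Z).
$$

For $r\ge3M$, the tuple $\mathcal C''$ covers all of $Z$, whereas $\mathcal C$ misses $y$ at $r=3M$. Thus $\mathcal C''$ dominates $\mathcal C$, and is also an output.

So for every $y$, some output has a center within $3M$ of $y$. Let $\|y\|\to\infty$. ∎

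### A.7 Proof of Theorem 1(c) and Corollary 1

Put $L=\log(D/n^{1/p})$, $b=\lceil n/(k-1)\rceil\le2n/(k-1)$ and $w=\max\{1,4b/L\}$. Then $w\le b$ and $w\le1+16\nu$. Take $B$ from Lemma 2, so that we may use $M=(4b)^{1/p}e^{L/2}$. Let $X=X_n$. Since $L\ge10$,

$$
\operatorname{spread}(X)\le18(8n)^{1/p}e^{L/2}\le144\,n^{1/p}e^{L/2}\le D.
$$

Lemma 4 and (8) prove the bound for monotone procedures.

For the second bound, apply Lemma 3 to an optimal $k$-tuple for $X_N$ at scale $\lambda$, and integrate (13) against $d\rho(r/\lambda)$. We have

$$
\int_0^\infty E_r(v)\,d\rho(r/\lambda)=\sum_{x\in B}\big(\rho(\|x\|/\lambda)-\rho(\|x-v\|/\lambda)\big)_+.
$$

By (3) and (9), $G(X_N)\le K(1+w/p)/\delta$ for every $N\le n$, with $K$ absolute. Let $m$ be the least integer exceeding this bound. If $m<n$, Proposition 2(2) with $Y=X_{n-m}$ gives breakdown under every tuning rule. If $m\ge n$, use $m(T,X)\le n$ from Lemma 4. This proves Theorem 1. ∎

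For Corollary 1, take instead $B=\{3^ie_1:1\le i\le b\}$ and $M=3^b$. Any two points of $B$ with norms greater than $r$ are more than $2r$ apart. Hence $E_r(v)\le1$, and Lemma 4 applies with $m=2$.

For the converse, apply Theorem 1(b) with $D=\max\{\operatorname{spread}(X),e^{10}n^{1/p}\}$. Breakdown under two outliers forces $\nu\lesssim1$, that is, $\log(D/n^{1/p})\ge cn/k$. When $cn/k>10$, this value of $D$ must be the spread of $X$. ∎

### A.8 Proof of Proposition 4

Choose $0<\varepsilon\le\delta/20$ with $2\varepsilon<\rho(\sqrt\delta/10)$. For $\lambda\ge v/5$, the centers $b_1,\dots,b_k$ cost at most

$$
\varepsilon s+\frac{3sk}2\cdot\frac{r^2}{2\delta\lambda^2}\le2\varepsilon s.\tag{14}
$$

A ball of radius $v/5$ meets at most one group. Thus $R_{v/5,k-1}(Z)\ge s$, and $G(Z)\ge(1-2\varepsilon)s$.

Suppose $\hat\lambda\le v/5$. By (6), each center owns at least $(1-3\varepsilon)s>3s/4$ points of a single group. Two centers cannot do so in the same group. Hence each $b_l$ has a center within $v/5+r\le v/4$.

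Suppose $\hat\lambda>v/5$. Omitting one member of a closest pair of the $b_l$ gives

$$
(1-2\varepsilon)s\le R_{\hat\lambda,k-1}(Z)\le2\varepsilon s+\frac{3s}2\cdot\frac{(2v)^2}{2\delta\hat\lambda^2},
$$

so $\hat\lambda\le2v/\sqrt\delta$. If some $b_l$ had no center within $v/4$, its group would cost at least $s\rho(v/(5\hat\lambda))\ge s\rho(\sqrt\delta/10)>2\varepsilon s$. This contradicts (14).

In both cases, each of the $k$ disjoint balls of radius $v/4$ about the $b_l$ contains exactly one center. A point of group $l$ is within $v/4+r$ of that center, and at least $3v/4-r$ from every other one. ∎

### A.9 Proof of Theorem 2

Unions of at most $k$ balls in $\mathbb R^p$ have finite VC dimension. By the Vapnik–Chervonenkis theorem [5, Chapters 12–13], the largest difference $\eta_n$ between their empirical and true probabilities tends to zero almost surely. By (3),

$$
|R_\lambda(\mathcal C;X^n)/n-R_\lambda(\mathcal C;\mu)|\le\eta_n
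$$

for all $\lambda$ and all tuples of at most $k$ centers. Hence $|G(X^n)/n-G(\mu)|\le2\eta_n$ and $\Delta_{\hat\lambda}(\mu)\ge G(\mu)-4\eta_n$. The excess risk of $\hat{\mathcal C}$ is at most $2\eta_n$. Proposition 2(1) gives the bound on the breakdown point.

It remains to show that $G(\mu)>0$. Choose $r>0$ so that some $k$ support points are more than $4r$ apart. The balls of radius $r$ about them all have mass at least some $\gamma>0$. Any $k-1$ balls of radius $r$ miss one of these entirely. On the other hand, a ball of sufficiently large radius $r'$ has mass at least $1-\gamma/2$. Thus, for the sample,

$$Q(r')-Q(r)\ge n(\gamma/2-2\eta_n).$$

By (4), $G(\mu)=\lim_nG(X^n)/n>0$. ∎
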